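# A Lasso for High-Dimensional Global Fréchet Regression under Local Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Global Fréchet regression has no coefficients to penalize, and its objective function can depend on every predictor even when its minimizer depends on very few. We construct a lasso for this setting that uses only distances and exploits sparsity of the regression function alone. Responses lie in a bounded metric space, and predictors are bounded and sub-Gaussian with a well-conditioned covariance. Suppose that the objective grows quadratically around its minimizer and that a class of distance contrasts has bounded Rademacher complexity. The error is then of order $s(x)\sqrt{\log p/n}$ simultaneously at all predictor values $x$, where $s(x)$ is the number of coordinates of $x$ that suffice to determine the regression function there. The resulting uniform rate is minimax optimal in bounded Hadamard spaces when $p$ is at least of the order of the squared sparsity. It also yields selection consistency, under a minimum effect condition, with exponentially many predictors. In nonlinear spaces $s(x)$ can be small everywhere although all predictors matter. We construct such a model in which a sample size polylogarithmic in $p$ suffices for the new estimator, while every ridge-weighted or refitted global Fréchet estimator requires a sample size of order $p$.

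**Key words:** Certificate complexity, Metric space valued data, Minimax rate, Oracle inequality, Random objects, Variable selection.

## 1 Introduction

### 1.1 Background and Motivation

The lasso (Tibshirani 1996) estimates a sparse linear regression function almost as accurately as if the relevant predictors were known, even when there are far more predictors than observations. Global Fréchet regression (Petersen and Müller 2019) is the counterpart of linear regression for responses in a metric space. We ask whether it admits a guarantee of the same strength.

Tucker, Wu and Müller (2023) identified the first obstacle: the model has no coefficients. Their Fréchet ridge selection operator (FRiSO) avoids coefficients by tuning one ridge penalty per predictor inside the regression weights. They point to large $p$ as a main use, but their analysis keeps $p$ fixed and relies on conditions on the bias that they verify for linear regression.

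Subsequent work includes screening (Tian et al. 2025; Xu et al. 2026), principal component regularization (Song and Han 2023), and subset selection through Hilbert embeddings (Matabuena 2025). Closest to our approach, Yang et al. (2025) select variables by a penalized additive regression of one difference of squared distances. Their theory uses an irrepresentable condition, requires $p=o(\sqrt n)$, and assumes that the same predictors govern the distance from the response to every point of the space. They observe that without this last assumption sparsity may vary with location.

This points to a second obstacle. In a nonlinear space, predictors that affect only the noise still enter the Fréchet objective. A sparse regression function therefore need not correspond to any sparse coefficient vector.

We overcome both obstacles. For each pair of candidate responses we fit a thresholded lasso to a normalized difference of squared distances. We then report the candidate whose worst comparison is most favorable. Choosing among candidates by pairwise comparisons is an established idea (Le Cam 1973; Birgé 2006; Lugosi and Mendelson 2020), and increments of squared distances are central to the rate theory for Fréchet means (Schötz 2019).

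The new ingredient is that *optimality of the true value substitutes for sparsity of the coefficients*. Suppose one point minimizes the objective on a whole face of the predictor cube. Its advantage over any competitor is then an affine function that is nonnegative on that face. We show that the thresholded lasso nearly preserves this nonnegativity, however dense the coefficients are.

For bounded spaces and bounded, well-conditioned sub-Gaussian predictors, this gives an oracle inequality whose only dependence on the size of the space is through a Rademacher complexity (Theorem 1). With quadratic growth and bounded complexity, it gives the uniform rate of sparse linear regression, and Theorem 2 supplies a matching lower bound in Hadamard spaces. To our knowledge, such rates were not previously available for general metric space responses when only the regression function is sparse. The bound depends on a local notion of sparsity, and so it also covers models in which no predictor can be discarded (Theorem 3).

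Section 2 introduces local sparsity, and Section 3 analyzes the pairwise regressions. The estimator and its guarantees are in Section 4. Section 5 compares it with ridge weighting and refitting, and Section 6 discusses limitations. Proofs are in the appendix.

### 1.2 Preliminaries

Let $(\Omega,d)$ be a separable metric space with diameter at most one, and let $\mathcal X=[-1,1]^p$ with $p\ge2$. We observe $n\ge3$ independent copies $(X_i,Y_i)$ of $(X,Y)\in\mathcal X\times\Omega$. Write $P_X$, $\mu$ and $\Sigma$ for the law, mean and covariance of $X$, and $\bar X$, $\widehat\Sigma$ for the sample mean and covariance (with divisor $n$).

The conditional Fréchet mean $m_\oplus(x)$ minimizes $E\{d^2(Y,\omega)\mid X=x\}$ over $\omega$. The global Fréchet regression function $L_\oplus(x)$ minimizes

$$F(\omega,x)=E\big[\{1+(x-\mu)^T\Sigma^{-1}(X-\mu)\}\,d^2(Y,\omega)\big].$$

The global model asserts that $m_\oplus=L_\oplus$. Our target is $L_\oplus$, so the upper bounds do not require the model to be correct.

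## 2 Sparsity in Global Fréchet Regression

### 2.1 Conditions

**Condition [X]:** For some $\kappa\in(0,1]$ and $K\ge1$, we have $\Sigma\succeq\kappa I$ and $E\exp[\{u^T(X-\mu)\}^2/K^2]\le2$ for all unit vectors $u$.

This allows discrete and correlated predictors. It involves neither an irrepresentable condition nor linearity of conditional means among the predictors.

**Condition [G]:** For some $\gamma\in(0,1]$ and $\alpha>1$, the minimizer $L_\oplus(x)$ exists for all $x\in\mathcal X$, and
$$F(\omega,x)-F(L_\oplus(x),x)\ge\gamma\, d^\alpha(\omega,L_\oplus(x))\quad\text{for all }\omega\in\Omega .$$

This combines the separation and growth conditions of Petersen and Müller (2019), imposed on the cube. It holds with $\gamma=1$ and $\alpha=2$ for closed convex subsets of a Hilbert space, such as distributions on a compact interval with the Wasserstein metric.

### 2.2 Local Sparsity

For $S\subseteq\{1,\dots,p\}$, call $\mathcal X(x,S)=\{x'\in\mathcal X:x'_S=x_S\}$ the face through $x$ determined by $S$.

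**Definition 1.** *Under Condition [G], the local sparsity $s(x)$ is the smallest size of a nonempty set $S$ such that $L_\oplus$ is constant on $\mathcal X(x,S)$.*

For Boolean functions this is known as certificate complexity (Buhrman and de Wolf 2002). If $L_\oplus$ depends on $s\ge1$ predictors, then $s(x)\le s$. In linear regression equality holds at every $x$, but in other spaces it need not.

**Example 1.** Let $\Omega$ consist of three segments of length $1/2$ glued at one end. Let $Y$ be the tip of leg $k$ with conditional probability $\pi_k(x)$, affine in $x$. The global model holds. The point $m_\oplus(x)$ lies on leg $k$ at distance $\pi_k(x)-1/2$ from the center if this number is positive, and it is the center if there is no such leg.

- Take $\pi_1=0.7+0.1x_1$ and $\pi_2=0.1+0.1\sum_{j\ge2}x_j/(p-1)$. Then $m_\oplus$ depends only on $x_1$, while $F$ depends on all predictors. All $p$ predictors are important in the conditional independence sense of Tucker et al. (2023).
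- Take $\pi_1=0.4+0.3x_1+0.1x_2$ and $\pi_2=0.4-0.3x_1+0.1x_3$. Then $m_\oplus$ depends on three predictors. It is determined by $(x_1,x_2)$ when $x_1\ge0$ and by $(x_1,x_3)$ when $x_1\le0$, so $s(x)\le2$.

The main theorem uses a more flexible notion, which allows approximate sparsity and needs growth on one face only.

**Definition 2.** *A certificate at $x$ consists of a point $\omega_0\in\Omega$, a nonempty set $S$, and numbers $\gamma\in(0,1]$, $\alpha>1$ and $a\ge0$ such that*
$$F(\omega,x')-F(\omega_0,x')\ge\gamma\, d^\alpha(\omega,\omega_0)-a\,d(\omega,\omega_0)\quad\text{for all }\omega\in\Omega,\ x'\in\mathcal X(x,S).\tag{1}$$

Every minimizer of $F(\cdot,x)$ then lies within $(a/\gamma)^{1/(\alpha-1)}$ of $\omega_0$. Under Condition [G], each $x$ has a certificate with $\omega_0=L_\oplus(x)$, $|S|=s(x)$ and $a=0$.

## 3 Lasso Regression of Distance Contrasts

We use a candidate set $\Omega_0\subseteq\Omega$ and a resolution $r$. The *exact version* has $\Omega_0=\Omega$ and $r=0$. In the *net version*, $r=1/n$ and $\Omega_0$ is a fixed $n^{-2}$-net of $\Omega$ with $N<\infty$ points.

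For $\omega,\omega'\in\Omega_0$ define the contrast

$$f_{\omega,\omega'}(y)=\frac{d^2(y,\omega)-d^2(y,\omega')}{2\max\{d(\omega,\omega'),r\}},\qquad f_{\omega,\omega}=0,$$

and let $\mathcal F$ be the class of all contrasts. The triangle inequality gives $|f|\le1$.

The best linear predictor of a bounded variable $f(Y)$ is
$$g_f(x)=Ef(Y)+b_f^T(x-\mu),\qquad b_f=\Sigma^{-1}\operatorname{cov}(X,f(Y)).$$
For $f=f_{\omega,\omega'}$ it equals

$$g_{\omega,\omega'}(x)=\frac{F(\omega,x)-F(\omega',x)}{2\max\{d(\omega,\omega'),r\}}.\tag{2}$$

Let $\bar f=n^{-1}\sum_if(Y_i)$, and let $\hat b_f$ be the minimizer of smallest Euclidean norm of

$$\frac1{2n}\sum_{i=1}^n\{f(Y_i)-\bar f-b^T(X_i-\bar X)\}^2+\lambda\|b\|_1 .$$

For a constant $A$, put

$$\tilde b_{f,j}=\operatorname{sign}(\hat b_{f,j})(|\hat b_{f,j}|-A\lambda)_+,\qquad \hat g_f(x)=\bar f+\tilde b_f^T(x-\bar X).$$

We write $\hat g_{\omega,\omega'}$ when $f=f_{\omega,\omega'}$. Note that $\hat g_{\omega,\omega'}=-\hat g_{\omega',\omega}$.

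The size of the response space enters through

$$\Gamma=\sup_{k\ge1}E\sup_{f\in\mathcal F}\Big|k^{-1/2}\sum_{i=1}^k\epsilon_if(Y_i)\Big|,$$

where the $\epsilon_i$ are independent random signs and the $Y_i$ are independent copies of $Y$.

**Proposition 1.** *The following hold for every law of $Y$.*

*(a) If $\Omega$ is isometric to a subset of a Hilbert space, then $\Gamma\le2$.*

*(b) If $\Omega$ is a subspace of a metric space whose underlying set and metric are definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, then $\Gamma$ is bounded by a constant depending only on that space.*

*(c) In the net version, $\Gamma\le2\sqrt{\log N}$.*

After rescaling, part (b) covers spheres with the geodesic distance and finite metric trees. It also covers bounded sets of positive definite matrices with the Cholesky, log-Euclidean, affine-invariant or Bures–Wasserstein metric.

The vectors $b_f$ can be dense, and $\hat g_f$ need not be uniformly close to $g_f$. The next result gives the one-sided bound that we need instead.

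**Proposition 2.** *Assume Condition [X]. There are constants $A_0,C_0$, depending only on $(\kappa,K)$, with the following property. Let $\eta\in(0,1)$ and*

$$A\ge A_0,\qquad \lambda\ge C_0\,\frac{\Gamma+\sqrt{\log(p/\eta)}}{\sqrt n}.\tag{3}$$

*Write $g_f^-(x,S)=\min_{x'\in\mathcal X(x,S)}g_f(x')$. With probability at least $1-\eta$, the following hold simultaneously for all $f\in\mathcal F$, $x\in\mathcal X$ and nonempty $S$ such that $|S|\lambda^2\le c$ and $g_f^-(x,S)\ge-1$.*

*(a) $\hat g_f(x)\ge g_f^-(x,S)-C|S|\lambda$.*

*(b) In the net version, $\hat g_f(x)\ge g_f^-(x,S)-C\lambda\sqrt{|S|\log(nN)}$ for $x\in G$. The set $G$ depends on the sample but not on $f$ or $S$, and $P_X(G)\ge1-1/n$.*

*Here $c,C>0$ depend only on $(\kappa,K,A)$.*

## 4 The Fréchet Lasso

### 4.1 Proposed Estimator

Define the worst comparison of a candidate by

$$V(\omega,x)=\sup_{\omega'\in\Omega_0}\hat g_{\omega,\omega'}(x).$$

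The *Fréchet lasso* $\hat m(x)$ is any point of $\Omega_0$ that minimizes $V(\cdot,x)$ up to an additive tolerance $\lambda$.

Two special cases of the exact version explain the name. If $\Omega=[0,1]$, then $f_{\omega,\omega'}(y)=\operatorname{sign}(\omega-\omega')\{(\omega+\omega')/2-y\}$. The minimizer of $V(\cdot,x)$ is then the soft-thresholded lasso prediction, clipped to $[0,1]$. For general $\Omega$, if $\lambda=0$ and $\widehat\Sigma$ is invertible, then $V(\omega,x)=0$ exactly when $\omega$ is a global Fréchet regression estimate at $x$.

The net version requires at most $N^2$ ordinary lasso fits, followed by $O(N^2p)$ operations per prediction. If the $\delta$-covering numbers of $\Omega$ are $O(\delta^{-\nu})$ for a fixed $\nu$, one can take $N=O(n^{2\nu})$. Given the net and the distances, the cost is then polynomial in $n$ and $p$.

### 4.2 Oracle Inequality and Optimal Rates

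**Theorem 1.** *Assume Condition [X] and (3). With probability at least $1-\eta$, simultaneously for all $x\in\mathcal X$ and all certificates $(\omega_0,S,\gamma,\alpha,a)$ at $x$,*

$$d(\hat m(x),\omega_0)\le r+\left\{\frac{C\,(a+|S|\lambda)}{\gamma}\right\}^{1/(\alpha-1)},\tag{4}$$

*where $C$ depends only on $(\kappa,K,A)$. In the net version, $|S|$ may be replaced in (4) by $\sqrt{|S|\log(nN)}$ for all $x$ in a sample-dependent set of $P_X$-probability at least $1-1/n$.*

The estimator uses no knowledge of $S$, $\gamma$, $\alpha$ or $a$, so it adapts to the best certificate at each point. When $r=0$, the proof also applies to any smaller fixed candidate set that contains $\omega_0$.

As an illustration, consider a linear model on $\Omega=[0,1]$ with slope $\beta$. Every nonempty $S$ gives a certificate with $\gamma=1$, $\alpha=2$ and $a=4\|\beta_{S^c}\|_1$. Then (4) gives the familiar bound of order $\lambda+\sum_j\min(|\beta_j|,\lambda)$.

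**Corollary 1.** *Assume also Condition [G]. On the event of Theorem 1,*
$$d(\hat m(x),L_\oplus(x))\le r+\{Cs(x)\lambda/\gamma\}^{1/(\alpha-1)}\quad\text{for all }x\in\mathcal X.$$
*If $\alpha=2$, the net version also satisfies*
$$\int d^2(\hat m,L_\oplus)\,dP_X\le C\gamma^{-2}\lambda^2\log(nN)\,E\,s(X)+3/n .$$

Suppose that $\alpha=2$, that $\Gamma$ is bounded, and that $\gamma$ and $\eta$ are fixed. With $\lambda\asymp\sqrt{\log p/n}$, the pointwise error is $O(s(x)\sqrt{\log p/n})$. If $N$ is polynomial in $n$, the integrated squared error is $O(Es(X)\log p\,\log n/n)$.

For the lower bound, let $\Omega$ be a geodesically convex subset of a Hadamard space, with diameter one. Let $\mathcal P(s)$ be the class of laws for which:

- $X$ is uniform on $\mathcal X$ and the global model holds;
- Condition [G] holds with $\gamma=1$ and $\alpha=2$, and $\Gamma\le2$;
- $m_\oplus$ depends on at most $s$ predictors.

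**Theorem 2.** *Let $s\ge1$, $p\ge4s$ and $\varepsilon_n=\min\{1,s\sqrt{\log(p/s)/n}\}$. There is an absolute constant $c>0$ such that every estimator $\check m$ satisfies*

$$\sup_{P\in\mathcal P(s)}P\Big\{\sup_xd(\check m(x),m_\oplus(x))\ge c\,\varepsilon_n\Big\}\ge\frac14,\qquad \sup_{P\in\mathcal P(s)}P\Big\{\int d^2(\check m,m_\oplus)\,dP_X\ge \frac{c\,\varepsilon_n^2}{s}\Big\}\ge\frac14 .$$

Thus, for $p\ge\max(4s,s^2)$, the minimax uniform rate over $\mathcal P(s)$ is $\min\{1,s\sqrt{\log p/n}\}$ in each of these spaces, and the Fréchet lasso attains it. If in addition $s^2\log p\le n$ and $N$ is polynomial in $n$, its integrated squared error is optimal up to a factor $\log n$.

### 4.3 Selection Consistency

Let $\mathcal I$ be the set of predictors on which $L_\oplus$ depends. For each $j$, let $\mathcal D_j$ be a nonempty collection of pairs in $\mathcal X$ that differ only in coordinate $j$. It may contain all such pairs or, for computation, finitely many. Put

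$$\delta_j=\sup_{(x,x')\in\mathcal D_j}d(L_\oplus(x),L_\oplus(x')),$$

and define $\hat\delta_j$ in the same way from $\hat m$. For a threshold $\vartheta$, select $\widehat{\mathcal I}=\{j:\hat\delta_j>\vartheta\}$.

**Corollary 2.** *Assume Conditions [X] and [G] and (3). Let $s_*=\max_xs(x)$ and $\varepsilon=r+(Cs_*\lambda/\gamma)^{1/(\alpha-1)}$. If $\vartheta\ge2\varepsilon$, then with probability at least $1-\eta$,*
$$\{j:\delta_j>\vartheta+2\varepsilon\}\subseteq\widehat{\mathcal I}\subseteq\mathcal I .$$

In particular, suppose that $\kappa,K,\gamma,\alpha$ are fixed, $\Gamma$ is bounded, and $\min_{j\in\mathcal I}\delta_j$ stays away from zero. Take $\lambda$ of the order of the bound in (3), and let $\eta$ and $\vartheta$ tend to zero slowly enough. Then $P(\widehat{\mathcal I}=\mathcal I)\to1$ whenever $s_*^2\log p=o(n)$.

## 5 Comparison with Ridge Weighting and Refitting

### 5.1 Estimators with Affine Weights

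An estimator has *affine weights* if it minimizes $\sum_iw_i(x)d^2(Y_i,\omega)$, where each $w_i$ is an affine function of $x$ that may depend arbitrarily on the data. This class contains global Fréchet regression and individually penalized ridge Fréchet regression with any penalties, and hence FRiSO under any tuning. It also contains principal component versions and global refits after any selection or screening step.

**Theorem 3.** *For every $k\ge1$ and $p=k+2^k$, there are a finite metric space and a law of $(X,Y)$ with the following properties. Condition [X] holds with absolute constants, $m_\oplus=L_\oplus$ almost everywhere, and $m_\oplus$ depends on all $p$ predictors. Moreover:*

*(a) With a suitable $\lambda\asymp\sqrt{\log p/n}$ and at most $2p$ candidates, the Fréchet lasso satisfies, with probability at least $1-1/p$,*
$$P_X\{x:\hat m(x)\ne m_\oplus(x)\}\le C(\log p)^{5/2}/\sqrt n ,$$
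*where $C$ is an absolute constant.*

*(b) For every sample and all affine weights,*
$$P_X\Big\{x:\ m_\oplus(x)\text{ uniquely minimizes }\sum_iw_i(x)d^2(Y_i,\cdot)\Big\}\le\frac12+3\sqrt{n/p}.$$
*This holds whether the minimization is over $\Omega$ or over the candidates in (a).*

The Fréchet lasso is therefore consistent once $n\gg\log^5p$. When $n=o(p)$, affine weights fail to identify $m_\oplus$ on at least a fraction $1/2-o(1)$ of the predictor distribution.

### 5.2 Refitting

Even for a globally sparse regression function, Corollary 1 cannot in general be obtained by identifying a correct submodel, because there may be none. Let $L_\oplus^S$ denote any choice, as a function of $x_S$, of the population global Fréchet regression of $Y$ on $X_S$.

**Proposition 3.** *For every $p\ge4$ there are a compact metric space and a law of $(X,Y)$ such that $X$ has support $\mathcal X$, the global model holds, and $m_\oplus$ depends on only three predictors. Conditions [X] and [G] hold with $\alpha=2$ and absolute constants, and $\Gamma\le C\sqrt{\log p}$. Nevertheless,*
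$$\sup_xd(L_\oplus^S(x),m_\oplus(x))\ge1/7\quad\text{for every proper subset }S\subset\{1,\dots,p\}.$$

For this law, Corollary 1 gives a uniform error of order $\sqrt{\log p/n}$. There is no conflict with Lemma 1 of Tucker et al. (2023), since all predictors here are important in their sense.

## 6 Concluding Remarks

Under the stated conditions on the design, growth and contrast complexity, sparsity of the regression function alone gives the uniform rate of sparse linear regression. The rate is governed by the number of predictors needed to determine one fitted value. This can be exponentially smaller than the number that matter overall.

The results have several limitations. The tuning in (3) requires bounds on $\kappa$, $K$ and $\Gamma$. The net version is costly when $\Omega$ has large dimension, and we give no algorithm for the exact version in infinite dimension. We do not claim that the logarithm in the integrated bound or the effect size in Corollary 2 is optimal. The spaces in Section 5 are constructed for the purpose and grow with $p$. Data-driven tuning and numerical performance remain to be studied.

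## Appendix

Below, $P_n$ denotes the empirical mean, $P$ the expectation, and $\|\cdot\|$ the Euclidean norm. Unnumbered constants may change between lines.

**Proof of Proposition 1.** Net contrasts are exact contrasts multiplied by numbers in $[0,1]$, so for (a) and (b) it suffices to take $r=0$.

(a) Translate so that $0\in\Omega$. Then $f_{\omega,\omega'}(y)=\langle v,(\omega+\omega')/2-y\rangle$ for a unit vector $v$. Hence $\sup_f|\sum_{i\le k}\epsilon_if(Y_i)|\le|\sum_i\epsilon_i|+\|\sum_i\epsilon_iY_i\|$, which has mean at most $2\sqrt k$.

(b) The subgraphs of the contrasts belong to a definable family, so they form a VC class (Laskowski 1992). A uniformly bounded VC-subgraph class has polynomial $L_2$ covering numbers, uniformly over probability measures (van der Vaart and Wellner 1996, Theorem 2.6.7). Dudley's entropy integral then bounds $\Gamma$.

(c) Apply the sub-Gaussian maximal inequality to the symmetric class $\mathcal F$, which has at most $N^2$ members. □

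Three lemmas prepare the proof of Proposition 2. Put $e_f=f(Y)-g_f(X)$ and $\xi_f=P_n\{(X-\bar X)e_f\}$.

**Lemma 1.** *Assume Condition [X] and the bound on $\lambda$ in (3), with $C_0\ge2$ sufficiently large. If $\lambda\le1$, then with probability at least $1-\eta$,*

$$\|\bar X-\mu\|_\infty\le\lambda/2,\qquad\sup_{f\in\mathcal F}|P_ne_f|\le\lambda,\qquad\sup_{f\in\mathcal F}\|\xi_f\|_\infty\le\lambda/2,\tag{5}$$

$$h^T\widehat\Sigma h\ge(\kappa/2)\|h\|^2-\lambda^2\|h\|_1^2\quad\text{for all }h\in\mathbb R^p.\tag{6}$$

*Proof.* Let $\ell=\log(p/\eta)\ge\log2$. The first bound in (5) follows from Hoeffding's inequality.

Put $W_0=1$ and $W_j=(X_j-\mu_j)/2$ for $1\le j\le p$, where $X_j$ here denotes the $j$th coordinate. Then $|W_j|\le1$ and $P(W_je_f)=0$, so

$$P_n(W_je_f)=(P_n-P)(W_jf)-(Pf)(P_n-P)W_j-b_f^TU_j,\qquad U_j=(P_n-P)\{W_j(X-\mu)\}.$$

By symmetrization and contraction, the supremum over $f$ of the absolute first term has mean at most $2\Gamma/\sqrt n$. The bounded differences inequality controls its deviations, and Hoeffding's inequality controls the second term.

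For the third term, we bound the Gaussian width of $\mathcal B=\{b_f:f\in\mathcal F\}$. Linear projection contracts variance, so
$$\kappa\|b_f-b_{f'}\|^2\le P(f-f')^2 .$$
On any finite subclass, $k^{-1/2}\sum_{i\le k}\epsilon_if(Y_i)$ converges in law to a centered Gaussian vector with squared increments $P(f-f')^2$. By Fatou's lemma, the expected maximum of this vector is at most $\Gamma$. The Sudakov–Fernique inequality now shows that $\mathcal B$ has Gaussian width at most $\Gamma/\sqrt\kappa$. Also, $\mathcal B$ contains $0$ and has radius at most $\kappa^{-1/2}$.

The vector $\sqrt nU_j$ is centered and sub-Gaussian with constant $CK$. By Talagrand's comparison theorem (Vershynin 2018, Theorems 8.5.5 and 8.6.1), its supremum over a set containing $0$ is at most $CK(\text{width}+u\cdot\text{diameter})$ with probability at least $1-2e^{-u^2}$. Thus $\sup_f|b_f^TU_j|\le C(\Gamma+u)/\sqrt n$ with that probability.

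A union bound over $j$ gives, with probability at least $1-\eta/3$,
$$\max_{0\le j\le p}\sup_f|P_n(W_je_f)|\le C(\Gamma+\sqrt\ell)/\sqrt n\le\lambda/8 .$$
Since $\xi_{f,j}=2P_n(W_je_f)-(\bar X_j-\mu_j)P_ne_f$, this proves (5).

For (6) we use a standard argument (compare Loh and Wainwright 2012). Let $H=P_n(X-\mu)(X-\mu)^T-\Sigma$ and $k=\lceil\lambda^{-2}\rceil$, so that $k\ell/n\le2/C_0^2$. Sub-Gaussian covariance concentration (Vershynin 2018, Theorem 4.6.1) and a union bound give, with probability at least $1-\eta/3$,
$$\max_{|J|\le2k}\|H_{JJ}\|_{\rm op}\le C\big(\sqrt{k\ell/n}+k\ell/n\big)\le\kappa/8 .$$
Split $h$ into blocks of $k$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|+\lambda\|h\|_1$. Therefore $|h^THh|\le(\kappa/4)(\|h\|^2+\lambda^2\|h\|_1^2)$. Now (6) follows from $\widehat\Sigma=\Sigma+H-(\bar X-\mu)(\bar X-\mu)^T$ and (5). □

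The next lemma is a standard type of lasso bound for an arbitrary coefficient vector (compare Bickel et al. 2009; Negahban et al. 2012). Fix $f\in\mathcal F$, drop it from the notation, and put
$$h=\hat b-b,\qquad T=\sum_j\min(|b_j|,\lambda),\qquad C_1=(36/\kappa)^2 .$$

**Lemma 2.** *If (5) and (6) hold and $\lambda T\le\kappa/128$, then $\|h\|^2\le C_1\lambda T$ and $\|h\|_1\le C_1T$.*

*Proof.* Let $J=\{j:|b_j|>\lambda\}$ and $u=\lambda T=\lambda^2|J|+\lambda\|b_{J^c}\|_1$. Optimality of $\hat b$ gives

$$\tfrac12h^T\widehat\Sigma h\le\xi^Th+\lambda(\|b\|_1-\|\hat b\|_1)\le\tfrac\lambda2\|h\|_1+\lambda\big(2\|h_J\|_1+2\|b_{J^c}\|_1-\|h\|_1\big).$$

Hence

$$h^T\widehat\Sigma h+\lambda\|h\|_1\le4\sqrt u\,\|h\|+4u.\tag{7}$$

In particular, $\lambda^2\|h\|_1^2\le32u\|h\|^2+32u^2\le(\kappa/4)\|h\|^2+u$. Combining this with (6) and (7) gives $(\kappa/4)\|h\|^2\le4\sqrt u\|h\|+5u$, so $\|h\|\le(36/\kappa)\sqrt u$. Substitution in (7) gives the bound on $\|h\|_1$. □

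Put $\rho=\kappa/2$. Since $\kappa\le\Sigma_{jj}\le1-\mu_j^2$, we have $1-|\mu_j|\ge\rho$. Define
$$\psi_j(t)=|t|+\mu_jt=-\min_{|z|\le1}t(z-\mu_j).$$
This function is 2-Lipschitz, and on each half-line it increases linearly in $|t|$ with slope at least $\rho$. For every bounded measurable $f$,

$$g_f^-(x,S)=Pf+\sum_{j\in S}b_{f,j}(x_j-\mu_j)-\sum_{j\notin S}\psi_j(b_{f,j}).\tag{8}$$

**Lemma 3.** *If $|f|\le1$, $|S|=s\ge1$ and $g_f^-(x,S)\ge-1$, then $\|b_f\|_1\le C_2\sqrt s$, where $C_2$ depends only on $\kappa$.*

*Proof.* From $\|b_f\|\le\kappa^{-1/2}$ we get $\|b_{f,S}\|_1\le\sqrt{s/\kappa}$. Then (8) gives $\rho\|b_{f,S^c}\|_1\le2+2\sqrt{s/\kappa}$. □

**Proof of Proposition 2.** Put $s=|S|$, $A_0=2C_1/\rho$ and $\theta=A\lambda$, so that $\theta\ge2\lambda$. Choose $c\le1$ so small that $s\lambda^2\le c$ implies
$$C_2\sqrt s\,\lambda\le\kappa/128\quad\text{and}\quad(C_1+A)\lambda\le\rho/4 .$$
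If $\lambda>1$ there is nothing to prove. Otherwise work on the event of Lemma 1. By Lemma 3, $\lambda T\le\lambda\|b\|_1\le\kappa/128$, so Lemma 2 applies. As $|\tilde b_j-b_j|\le|h_j|+\min(|b_j|,\theta)$,

$$\|\tilde b-b\|_1\le(C_1+A)T,\qquad\|\tilde b-b\|^2\le2(C_1+A^2)\lambda T.\tag{9}$$

We have $\hat g(x)=Pf+\tilde b^T(x-\mu)+P_ne_f-(\tilde b-b)^T(\bar X-\mu)$. By (5) and (9),

$$\hat g(x)\ge Pf+\tilde b^T(x-\mu)-\lambda-(C_1+A)\lambda T.\tag{10}$$

(a) We use the shrinkage property of soft thresholding (Donoho 1995). Write $h_j=h_j'+h_j''$, where
$$|h_j'|\le\theta/2,\qquad|h_j''|=(|h_j|-\theta/2)_+\le h_j^2/(2\theta).$$
Soft thresholding $b_j+h_j'$ at level $\theta$ gives a number between $0$ and $b_j$ of magnitude at most $(|b_j|-\theta/2)_+$. Thresholding is 1-Lipschitz and $\psi_j$ is 2-Lipschitz, so

$$\psi_j(\tilde b_j)\le\psi_j(b_j)-\rho\min(|b_j|,\lambda)+h_j^2/\theta.\tag{11}$$

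For $j\notin S$, combine (11) with $\tilde b_j(x_j-\mu_j)\ge-\psi_j(\tilde b_j)$. For $j\in S$, use
$$(\tilde b_j-b_j)(x_j-\mu_j)\ge-2(\theta+|h_j|)\ge-3\theta-h_j^2/\theta .$$
Summing over $j$ and applying (8),

$$Pf+\tilde b^T(x-\mu)\ge g^-(x,S)+\rho(T-s\lambda)-3s\theta-\|h\|^2/\theta .$$

The gain $\rho T$ from shrinkage absorbs the estimation error, because $\|h\|^2/\theta\le C_1T/A\le\rho T/2$. Together with (10), this yields

$$\hat g(x)\ge g^-(x,S)-(3A+2)s\lambda+\rho T/4,\tag{12}$$

which proves (a).

(b) Let $t=K\sqrt{\log(2nN^2)}$. Let $G$ be the set of $x$ such that $|(\tilde b_f-b_f)^T(x-\mu)|\le t\|\tilde b_f-b_f\|$ for all $f\in\mathcal F$. For each fixed sample, Condition [X] and a union bound give $P_X(G)\ge1-1/n$.

If $\rho T/4\ge(3A+2)s\lambda$, the claim follows from (12). Otherwise $T\le Cs\lambda$. Then (9) and (10) give, for $x\in G$,
$$\hat g(x)\ge g(x)-Ct\sqrt s\,\lambda-\lambda-Cs\lambda^2 .$$
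Since $g(x)\ge g^-(x,S)$ and $s\lambda^2\le\sqrt s\,\lambda$, this proves (b). □

**Proof of Theorem 1.** Work on the event of Proposition 2, and fix $x$ and a certificate with $s=|S|$. Let $\Delta=s\lambda$ for the first claim. For the second, let $x\in G$ and $\Delta=\lambda\sqrt{s\log(nN)}$. In both cases $\Delta\ge\sqrt s\,\lambda$.

Since $\gamma\le1$ and the diameter is at most one, the claim is trivial when $a+\Delta$ exceeds a fixed positive constant, provided $C$ is large. We may therefore assume that $a+\Delta$ is small. In particular, $a\le1$ and $s\lambda^2\le c$.

*Step 1: discretization.* In the exact version put $\omega_*=\omega_0$. In the net version choose $\omega_*\in\Omega_0$ with $d(\omega_*,\omega_0)\le n^{-2}\le r$. We claim that

$$F(\omega_*,x')-F(\omega_0,x')\le Cr\lambda\quad\text{for }x'\in\mathcal X(x,S).\tag{13}$$

Only the case $\omega_*\ne\omega_0$ needs proof. Let $f=\{d^2(\cdot,\omega_*)-d^2(\cdot,\omega_0)\}/\{2d(\omega_*,\omega_0)\}$. By (1), $g_f^-(x,S)\ge-a/2$. Lemma 3 then gives $g_f\le1+2C_2\sqrt s$ on $\mathcal X$. So the left side of (13) is at most $C\sqrt s\,n^{-2}$. This proves (13), because $\sqrt s\le1/\lambda$ and $1/n\le\lambda^2$.

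*Step 2: comparisons with $\omega_*$.* For $\omega\in\Omega_0$ put
$$z=d(\omega,\omega_0),\qquad D=\max\{d(\omega,\omega_*),r\},\qquad q(\omega)=\tfrac\gamma4\,z^{\alpha-1}\mathbf 1\{z>r\}.$$
We have $r\le D$ and $z\le2D$, and also $D\le2z$ when $z>r$. For $\omega\ne\omega_*$ and $x'\in\mathcal X(x,S)$, (1), (2) and (13) give

$$g_{\omega,\omega_*}(x')\ge\frac{\gamma z^\alpha-az-Cr\lambda}{2D}\ge q(\omega)-a-C\lambda\ge-1 .$$

Proposition 2 now yields

$$\hat g_{\omega,\omega_*}(x)\ge q(\omega)-a-C\Delta\quad\text{for all }\omega\in\Omega_0.\tag{14}$$

The case $\omega=\omega_*$ is included because $q(\omega_*)=0$.

*Step 3: conclusion.* By antisymmetry and (14), $V(\omega_*,x)\le a+C\Delta$. Therefore

$$q(\hat m(x))-a-C\Delta\le\hat g_{\hat m(x),\omega_*}(x)\le V(\hat m(x),x)\le a+C\Delta+\lambda .$$

Either $d(\hat m(x),\omega_0)\le r$, or $\gamma\,d^{\alpha-1}(\hat m(x),\omega_0)\le C(a+\Delta)$. □

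**Proof of Corollary 1.** Apply Theorem 1 with $\omega_0=L_\oplus(x)$, $|S|=s(x)$ and $a=0$. For the integrated bound, square the second bound of the theorem and integrate over $G$. The term $r$ contributes at most $2/n^2$, and the complement of $G$ contributes at most $1/n$. □

**Proof of Theorem 2.** We transfer the usual sparse packing argument (see Raskutti et al. 2011) to a geodesic. Choose $y_0,y_1\in\Omega$ with $d(y_0,y_1)\ge1/2$, joined by the geodesic $(y_t)_{0\le t\le1}$. Put
$$\beta=c_0\min\{1/s,\sqrt{\log(p/s)/n}\},\qquad c_0\le1/4 .$$
For $|S|=s$ let $t_S(x)=1/2+\beta\sum_{j\in S}x_j\in[1/4,3/4]$. Given $X=x$, let $Y=y_1$ with probability $t_S(x)$ and $Y=y_0$ otherwise.

The conditional Fréchet function is affine in $x$, so it equals $F$. The CAT(0) inequality
$$(1-t)d^2(y_0,\omega)+t\,d^2(y_1,\omega)\ge d^2(y_t,\omega)+t(1-t)d^2(y_0,y_1)$$
is an equality at $\omega=y_t$. Hence $m_\oplus(x)=L_\oplus(x)=y_{t_S(x)}$, and Condition [G] holds with $\gamma=1$ and $\alpha=2$. Since $Y$ takes two values, $\Gamma\le2$. So these laws belong to $\mathcal P(s)$.

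By Lemma 4.10 of Massart (2007), there are $M$ sets of size $s$ with pairwise symmetric differences of size at least $s/2$ and $\log M\ge0.2\,s\log(p/s)$. We may assume $M\ge4$, since otherwise four disjoint sets can be used. The corresponding regression functions have pairwise uniform distances at least $s\beta/4$ and integrated squared distances at least $s\beta^2/24$.

The Kullback–Leibler divergence between two of the sample laws is at most
$$\tfrac{16}3\,n\,E(t_S-t_{S'})^2\le4ns\beta^2\le\tfrac14\log M$$
for small $c_0$. By Fano's inequality, every test among the $M$ laws has maximal error probability at least $1-1/4-\log2/\log M\ge1/4$. Both claims follow by selecting the regression function nearest to $\check m$ in the relevant distance. □

**Proof of Corollary 2.** Corollary 1 and the triangle inequality give $|\hat\delta_j-\delta_j|\le2\varepsilon$ for all $j$. Also, $\delta_j=0$ for $j\notin\mathcal I$. □

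Both results of Section 5 use the following construction.

**Lemma 4.** *Let $X$ satisfy Condition [X]. Let $\Xi$ be a finite set, and for $\omega\in\Xi$ let $\phi_\omega$ be an affine function whose coefficients, including the intercept, have $\ell_1$ norm at most one. There are a finite metric space $\Omega\supset\Xi$, with nonzero distances in $[1/2,1]$, and a response $Y$ such that $\Gamma\le C\sqrt{\log p}$ and:*

*(i) for $\omega\in\Xi$, $E\{d^2(Y,\omega)\mid X=x\}=F(\omega,x)=\{2+\phi_\omega(x)\}/4$;*

*(ii) for $\omega\notin\Xi$, the conditional Fréchet function, $F$, and the objective of every submodel are at least $7/8$ on $\mathcal X$.*

*Proof.* Take an integer $Q\ge8(1+4p/\kappa)$. Let $\Omega$ be the disjoint union of $\Xi$ and $\{-1,1\}^p\times\{1,\dots,Q\}$. Set
$$d^2((\zeta,l),\omega)=\{2+\phi_\omega(\zeta)\}/4\quad\text{for }\omega\in\Xi,$$
and give all other pairs of distinct points distance one. All nonzero distances lie in $[1/2,1]$, so $d$ is a metric.

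Let $Y=(\zeta,l)$, where $\zeta$ is a vector of signs with $E(\zeta\mid X)=X$, and $l$ is uniform and independent of $(X,\zeta)$. This gives (i).

For $\omega\notin\Xi$ we have $d^2(Y,\omega)=1-\mathbf 1\{Y=\omega\}$ and $P(Y=\omega\mid X)\le1/Q$. The regression weights of every submodel have mean one and absolute value at most $1+4p/\kappa$. This gives (ii).

Each contrast is a difference of two squared distance functions, multiplied by a number at most one. For $\omega\in\Xi$, these functions lie in the absolute convex hull of $1,\zeta_1,\dots,\zeta_p$, whose normalized Rademacher complexity is at most $\sqrt{2\log(2p+2)}$. For the remaining points,
$$E\max_\omega\Big|\sum_{i\le k}\epsilon_i\mathbf 1\{Y_i=\omega\}\Big|\le\Big[E\sum_\omega\Big(\sum_{i\le k}\epsilon_i\mathbf 1\{Y_i=\omega\}\Big)^2\Big]^{1/2}=\sqrt k .$$
These two bounds give $\Gamma\le C\sqrt{\log p}$. □

**Proof of Theorem 3.** We adapt the address function of Boolean complexity theory. Write $x=(v,u)$, where $v$ has $k$ coordinates and $u$ has one coordinate $u_\sigma$ for each $\sigma\in\{-1,1\}^k$. Let $X$ be uniform on $\{-1,1\}^k\times[-1,1]^{2^k}$, and denote its second block by $U$. Apply Lemma 4 with

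$$\Xi=\{-1,1\}^k\times\{-1,1\},\qquad\phi_{\sigma,z}(v,u)=-\frac{\sigma^Tv+zu_\sigma}{k+1}.$$

Let $v\in\{-1,1\}^k$ and $u_v\ne0$, and put $\omega_0=(v,\operatorname{sign}u_v)$. The quantity $\sigma^Tv+zu_\sigma$ equals $k+|u_v|$ at $\omega_0$ and $k-|u_v|$ at $(v,-\operatorname{sign}u_v)$. It is at most $k-1$ when $\sigma\neq v$, whatever the other coordinates of $u$ are.

Together with Lemma 4(ii), this shows that $m_\oplus(x)=L_\oplus(x)=\omega_0$, a function that depends on all predictors. It also gives a certificate at $x$. Its set $S$ consists of the coordinates of $v$ and the coordinate $u_v$, and
$$|S|=k+1,\qquad\alpha=2,\qquad a=0,\qquad\gamma=\frac{|u_v|}{2(k+1)}.$$

(a) Use the candidate set $\Xi$, with $r=0$, $A=A_0$ and $\eta=1/p$. Theorem 1 gives $d(\hat m(x),\omega_0)\le C(k+1)^2\lambda/|u_v|$. Nonzero distances are at least $1/2$, so $\hat m(x)=\omega_0$ unless $|u_v|\le2C(k+1)^2\lambda$. This exceptional set has probability $O((\log p)^{5/2}/\sqrt n)$.

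(b) Fix the sample and write $w_i(v,u)=w_i(v,0)+W_i^Tu$. Let $\zeta_{i,\sigma}$ be the sign in $Y_i$ that corresponds to the coordinate $u_\sigma$. For $m_\oplus(\sigma,u)$ to have a strictly smaller objective than $(\sigma,-\operatorname{sign}u_\sigma)$, it is necessary that

$$\operatorname{sign}(u_\sigma)\,(c_\sigma+B_\sigma^Tu)>0,\qquad c_\sigma=\sum_i\zeta_{i,\sigma}w_i(\sigma,0),\quad B_\sigma=\sum_i\zeta_{i,\sigma}W_i.\tag{15}$$

Let $\Pi$ be the orthogonal projection onto the span of $W_1,\dots,W_n$, and put $\pi_\sigma=\Pi_{\sigma\sigma}^{1/2}$. Then $\sum_\sigma\pi_\sigma^2\le n$. Since $B_\sigma$ lies in this span, $|B_{\sigma\sigma}|\le\pi_\sigma\|B_\sigma\|$.

We claim that (15) has probability at most $1/2+2\pi_\sigma$ at $u=U$. This is clear if $B_\sigma=0$ or $\pi_\sigma>1/2$. Otherwise let
$$R=c_\sigma+\sum_{\tau\ne\sigma}B_{\sigma\tau}U_\tau .$$
This variable is independent of $U_\sigma$, is log-concave, and has standard deviation at least $\|B_\sigma\|/2$. A univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala 2007, Lemma 5.5). Hence $P(|R|\le|B_{\sigma\sigma}|)\le4\pi_\sigma$. On the complementary event, the sign of $c_\sigma+B_\sigma^TU$ is that of $R$, so (15) holds with conditional probability $1/2$. The claim follows.

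Averaging over $\sigma$ and using the Cauchy–Schwarz inequality bounds the probability in (b) by $1/2+2\sqrt{n/2^k}$. Finally, $2^k\ge p/2$. □

**Proof of Proposition 3.** With probability $1/20$, let $X$ be uniform on $\mathcal X$. Otherwise let its $j$th coordinate be $(Z_j-Z_{j-1})/2$, where $Z_0,\dots,Z_p$ are independent random signs. Then $\mu=0$, and Condition [X] holds with $\kappa=1/60$ and an absolute $K$. Moreover,
$$\Sigma=\tfrac{59}{120}(I-\varrho\,\mathsf A_p),\qquad\varrho=\tfrac{57}{118},$$
where $\mathsf A_p$ is the adjacency matrix of the path on $p$ vertices.

Apply Lemma 4 with $\Xi=\{o,\omega_4,\dots,\omega_p\}$, $\phi_o=0$ and $\phi_{\omega_j}(x)=(1.1-x_j)/3$, obtaining $(\Omega',d')$ and $Y'$. Let $\tau(x)=(x_1+x_2+x_3)/3$, and set
$$\Omega=[-1,1]\times\Omega',\qquad d^2\big((t,\omega),(t',\omega')\big)=\frac{(t-t')^2+d'^2(\omega,\omega')}5,\qquad Y=(\tau(X),Y').$$

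All objectives split over the two factors. It follows that $m_\oplus(x)=L_\oplus(x)=(\tau(x),o)$ and that Condition [G] holds with $\alpha=2$ and $\gamma=1/120$. Each contrast is a linear combination, with bounded coefficients, of one contrast from each factor. Thus $\Gamma\le C\sqrt{\log p}$.

Suppose first that $S$ omits one of $1,2,3$. Moving that coordinate from $-1$ to $1$ leaves $L_\oplus^S$ unchanged and moves $m_\oplus$ by $2/(3\sqrt5)>2/7$. The error therefore exceeds $1/7$ at one of the two points.

Otherwise, let $j\ge4$ be the first omitted index. The submodel objective for $Y'$ equals $1/2$ at $o$, and at $\omega_j$ it equals
$$\tfrac12+\tfrac1{12}(1.1-\chi^Tx_S),\qquad\chi=\Sigma_{SS}^{-1}\Sigma_{Sj}.$$
In $\Sigma_{SS}$, the block $\{1,\dots,j-1\}$ is uncorrelated with the remaining indices. On that block,
$$\chi=-\varrho\sum_{l\ge0}\varrho^l\mathsf A_{j-1}^l\,\mathbf e_{j-1},$$
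where $\mathbf e_{j-1}$ is the last coordinate vector. All terms have the same sign. Keeping only the walks within the last three vertices gives

$$\|\chi\|_1\ge\varrho\,\mathbf 1^T(I-\varrho\mathsf A_3)^{-1}\mathbf e_3=\frac{\varrho(1+\varrho)}{1-2\varrho^2}>1.3 .$$

At $x_S=\operatorname{sign}\chi$, the point $\omega_j$ thus has a smaller objective than $o$. Every minimizer is then at distance at least $1/(2\sqrt5)>1/7$ from $m_\oplus(x)$. □
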